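# The Price of Genericity for Extrapolation in Linear Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence of mechanisms has been proposed as a rule for choosing among generative models that fit the same data: prefer a model with *generic* layers to the *balanced* one toward which stochastic gradient descent drifts. We determine what this rule can achieve in the positive diagonal model of Besserve et al. (2021), under squared Wasserstein error and as the dimension grows. If the truth is only known to be generic for the power contrast, the balanced solution is minimax optimal for extrapolation, and every generic solution has twice its worst-case error. A penalty remains when the coefficients are drawn independently, from one finite-variance law per layer. A learner that enforces genericity, without knowing which layer has which law, never beats the balanced solution and incurs at least $5/3$ of the Bayes error. For a common law we compute the best possible factor, which lies between $16/9$ and $2$. Under orthogonal interventions, minimax optimality of balancing extends to invertible dense linear networks of any depth and, for pixel error, to the rescalings of a last ReLU layer.

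## 1 Introduction

A multi-layer generator can reproduce a distribution in many ways, and these disagree about the effect of intervening on a hidden layer. Which one should a learner choose?

Besserve, Sun, Janzing and Schölkopf (2021), abbreviated BSJS, answer with the principle of *Independence of Mechanisms* (IM). Independent layers have a *generic ratio* close to one. The balanced solution favored by Stochastic Gradient Descent (SGD) has a ratio $\kappa>1$ (their Prop. 6). BSJS conclude that this solution is suboptimal for extrapolation. They introduce a regularizer that drives the ratio to one, and suggest that further generic ratios may be needed (their App. B.12). Their theory does not bound the extrapolation error of either kind of solution.

**We ask how small this error can be made using only observational data and IM.** We work first in the diagonal model of BSJS, with output power normalized to one and dimension tending to infinity.

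- Over generic truths, the minimax error is $1-1/\kappa$, and the balanced solution attains it. Every generic solution has worst-case error $2(1-1/\kappa)$, even if further stretch-invariant contrasts are imposed (Sec. 3).
- Suppose the coefficients are independent, with two known finite-variance laws assigned to the layers in an unknown order. Enforcing genericity then multiplies the optimal error by at least $5/3$. For equal laws we find the exact factor, which is at least $16/9$ (Sec. 4).
- If the laws are unknown and zero coefficients are allowed, the minimax error is $1-4/(1+\sqrt\kappa)^2$. Full independence therefore gains at most a factor of two over genericity alone (Sec. 4.3).

In these settings, assuming that the truth is generic gives no reason to make the learned model generic. Sec. 5 extends the minimax result to other architectures.

**Appendix.** All proofs are in App. A. The matrix inequalities they use are stated in App. B.

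**Related Work.** Genericity comes from the trace method (Janzing et al. 2010), spectral independence (Shajarisales et al. 2015) and their group formulation (Besserve et al. 2018). Besserve et al. (2022) later proved that spectral independence identifies the causal direction for long random filters, when both cause and effect are observed. Here the cause is hidden. Locatello et al. (2019) show that hidden factors are not identifiable without inductive bias, but do not quantify the error of extrapolation. We know of no earlier minimax bound for the problem of BSJS.

The closest phenomenon is the perception–distortion tradeoff (Blau and Michaeli 2018). Ohayon et al. (2023) show that an estimator which fits noiseless observations and reproduces the *entire* prior must sample from the posterior, which doubles its squared error. We show that *one scalar constraint* already costs most of this factor.

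Our upper bounds resemble the optimality of minimum-norm interpolation (Golomb and Weinberger 1959), although our solution sets are not affine. Balanced factorizations are known to minimize the weight norm (see Lindsey and Menon 2025). One of our constructions inflates posterior means to match a moment, an idea from constrained Bayes estimation (Louis 1984).

## 2 Measuring Extrapolation

### 2.1 An Example with Four Frequencies

Let two layers have gains $a=(1,1,4,4)$ and $b=(1,4,1,4)$. Every combination of gains occurs once, so the model is exactly generic. The data reveal only the product $c=(1,4,4,16)$.

The exchanged pair $(b,a)$ fits the data and is also exactly generic. Its extrapolation error, defined below, is $92\%$ of the output power. The balanced solution puts $(1,2,2,4)$ in both layers and has generic ratio $1.85$. Its error is only $28\%$, whichever of the two generic models is true.

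### 2.2 The Diagonal Model and Its Solution Set

Products of vectors are entrywise. We write $\langle x\rangle$ for the mean of the entries of $x$, and $\|x\|^2=\langle x^2\rangle$. The following is Model 2 of BSJS, their Fourier-domain simplification of two convolutional layers.

**Model 1 (Diagonal generator).** Let $d\ge3$ be prime and $n=d-1$. Index the coordinates by the multiplicative group $\mathcal S$ of integers modulo $d$. For $\theta=(a,b)$ with $a,b\in(0,\infty)^n$, the output under the stretch $g\in\mathcal S$ is
$$X_i=a_i\,b_{gi}\,Z_i .$$
The $Z_i$ are positive and independent, with known laws and $\mathbb EZ_i^2=1$. Denote the law of $X$ by $\mathcal D_\theta^g$. Only the case $g=1$ is observed.

Knowing the observed law is equivalent to knowing $c=ab$, and we give $c$ to the learner exactly. The *solution set* $S_c$ consists of the pairs with product $c$. The generic ratio for the power contrast is
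$$\rho(\theta)=\frac{\|c\|^2}{\|a\|^2\|b\|^2},$$
and $\theta$ is *generic* if $\rho(\theta)=1$. Generic solutions always exist, for instance $(c,\mathbf 1)$.

The *balanced solution* and its ratio are
$$\theta^\circ=(\sqrt c,\sqrt c),\qquad \kappa=\rho(\theta^\circ)=\frac{\langle c^2\rangle}{\langle c\rangle^2}\ge1 .$$
BSJS use $\theta^\circ$ to approximate the outcome of SGD. By Cauchy–Schwarz, no solution has a larger ratio.

### 2.3 Extrapolation Error

**Definition 1.** A *prediction* is a family $\nu=(\nu_g)_{g\in\mathcal S}$ of laws on $\mathbb R^n$ with finite second moments. Its error is
$$\Delta(\theta,\nu)=\frac1n\,\mathbb E_g\,W_2^2(\mathcal D_\theta^g,\nu_g),$$
where $g$ is uniform and $W_2$ is the Wasserstein distance.

A solution $\tilde\theta$ predicts $\nu_g=\mathcal D^g_{\tilde\theta}$, but a prediction need not come from a solution. For matrices, put $\langle F,G\rangle=n^{-2}\sum_{ij}F_{ij}G_{ij}$, with associated norm $\|\cdot\|$. Let $T_\theta=ab^\top$.

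**Proposition 1.** *Given $\nu$, define $F_{i,gi}=(\int x_i^2\,d\nu_g)^{1/2}$. Then $\Delta(\theta,\nu)\ge\|T_\theta-F\|^2$, with equality if each $\nu_g$ is the law of $(F_{i,gi}Z_i)_i$. In particular,*
$$\Delta(\theta,\tilde\theta)=\|T_\theta-T_{\tilde\theta}\|^2 .$$

We may therefore treat predictions as matrices. The error of a solution vanishes exactly when $\tilde\theta=(\lambda a,b/\lambda)$ for some $\lambda>0$. By Prop. 7 of BSJS, this is their notion of $\mathcal S$-equivalence, so $\Delta$ measures the departure from it.

## 3 How Genericity Affects Worst-Case Extrapolation

In this section we normalize $\|c\|=1$. Generic ratios then control the distance between any two solutions.

**Proposition 2.** *For all $\theta,\tilde\theta\in S_c$,*
$$\Delta(\theta,\tilde\theta)\le\frac1{\rho(\theta)}+\frac1{\rho(\tilde\theta)}-\frac2\kappa .$$
*Equality holds when $\tilde\theta$ is obtained by exchanging the layers of $\theta$.*

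Let $\Delta_{\max}(\nu)$ be the supremum of $\Delta(\theta,\nu)$ over all generic $\theta\in S_c$. For a randomized prediction, take the expected error before the supremum.

**Proposition 3 (Balancing is minimax).** *In Model 1, for every $c$ with $\|c\|=1$:*

1. *The balanced solution has $\Delta_{\max}(\theta^\circ)\le1-1/\kappa$. Every prediction, possibly randomized, has*
$$\Delta_{\max}(\nu)\ge1-\frac1\kappa-\frac8{\sqrt n}.$$
2. *Every solution with ratio $\tilde\rho\in[1,\kappa]$ satisfies*
$$1+\frac1{\tilde\rho}-\frac2\kappa-\frac4{\sqrt n}\ \le\ \Delta_{\max}(\tilde\theta)\ \le\ 1+\frac1{\tilde\rho}-\frac2\kappa .$$
3. *Every generic solution has $\Delta_{\max}(\tilde\theta)=2(1-1/\kappa)$.*

Up to $4/\sqrt n$, the worst-case error in part 2 depends only on the generic ratio. It increases as a regularizer moves that ratio from $\kappa$ to one.

Two extensions are proved with the proposition.

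- The lower bound in part 1 holds even if the predicted laws may be matched to the stretches by the most favorable bijection.
- Part 3 holds even if both the truth and the learned solution must be generic for any further family of stretch-invariant contrasts. These are functions $\varphi$ of the output gains with $\varphi(g\cdot x)=\varphi(x)$, where $(g\cdot x)_i=x_{gi}$. Genericity for $\varphi$ means $\varphi(ab)=\mathbb E_g\varphi(a\,(g\cdot b))$.

## 4 Independently Drawn Mechanisms

The hard instances behind Prop. 3(1) have one inflated coefficient. One might hope that genericity becomes useful once the layers are truly independent. We test this under the sampling assumption of Prop. 6 of BSJS.

### 4.1 Enforcing Genericity Has a Universal Cost

**Model 2 (Independent coefficients).** In Model 1, draw all $a_i\sim P$ and $b_i\sim Q$ independently. The laws $P,Q$ on $[0,\infty)$ are fixed, have second moment one, and are not both point masses. Zero coefficients are now permitted, also in solutions. Put
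$$m=\mathbb Ec_1\in(0,1).$$
Limits are in probability as $n\to\infty$. In particular, $\|c\|\to1$ and $\kappa\to m^{-2}$.

A *learner* computes a prediction $F$ from $c$, $P$, $Q$ and independent randomness. IM does not say which layer has which law, so we average over the two orders:
$$\bar\Delta=\tfrac12\|ab^\top-F\|^2+\tfrac12\|ba^\top-F\|^2 .$$
A learner *enforces genericity* if it returns a solution whose ratio tends to one. It may impose any additional constraints.

Let $u_i=\mathbb E[a_i\mid c_i]$ and $v_i=\mathbb E[b_i\mid c_i]$, and define
$$p=\sqrt{\mathbb Eu_1^2\,\mathbb Ev_1^2},\qquad q=\mathbb E[u_1v_1],\qquad R^*=1-\frac{p^2+q^2}2 .$$

**Proposition 4 (Price of genericity).** *In Model 2:*

1. *Every learner has $\bar\Delta\ge R^*-o_P(1)$, and some learner has $\bar\Delta\to R^*$.*
2. *The error of the balanced solution converges to*
$$R^\circ=1+m^2-2\,\mathbb E[c_1^{3/2}]\,\mathbb E[c_1^{1/2}]\ \le\ 1-m^2\ \le\ 2R^* .$$
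*The first inequality is strict if neither law has an atom at zero.*

3. *Every learner that enforces genericity has*
$$\bar\Delta\ \ge\ \max\left\{1-m^2,\ \tfrac53R^*\right\}-o_P(1).$$

Thus $R^*$ is the Bayes error. For positive coefficients, the balanced solution is asymptotically strictly better than every learner that enforces genericity, although it makes no use of $P$ or $Q$.

We do not claim that $5/3$ is sharp. The uncertainty about the order cannot be dropped in general. If $P$ and $Q$ are supported on multiples of $\{1,2\}$ and $\{1,3\}$, a learner that knows the order can read the truth from $c$.

### 4.2 The Exact Price for a Common Law

When $P=Q$, the order carries no information and we can determine the best generic learner.

**Proposition 5.** *In Model 2 with $P=Q$, let $\beta=\mathbb Eu_1^2$, so that $R^*=1-\beta^2$. Put*
$$R^{\rm gen}=2-(1+m)\beta .$$
*Every learner that enforces genericity has error at least $R^{\rm gen}-o_P(1)$, and one such learner has error tending to $R^{\rm gen}$. This holds with or without averaging over the order. Moreover,*
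$$\tfrac{16}9\,R^*\le R^{\rm gen}\le2R^* .$$
*The lower constant is attained by a rescaled Bernoulli$(1/3)$ law. The upper constant is attained by every law supported on two positive values.*

**Example 1 (Log-normal gains).** Let $\log a_i$ and $\log b_i$ have law $\mathcal N(-s,s)$, and put $r=e^{-s/2}$. Then $m=r^2$, and Gaussian conditioning gives $u=e^{s/4}\sqrt c$. Hence $\beta=r$ and $R^\circ=1+r^4-2r^3$. For every $s>0$,
$$\frac{R^\circ}{R^*}=1+\frac{r^2(1-r)}{1+r}<1.1,\qquad \frac{R^{\rm gen}}{R^*}=r+\frac2{1+r}>1.82 .$$
Balancing loses less than $10\%$, while enforcing genericity loses more than $82\%$.

### 4.3 How Much Independence Can Help

Independence does allow a better guarantee than $1-1/\kappa$. It is attained by shrinking the observed gains toward a constant, which in general leaves the solution set.

**Proposition 6.** *In Model 2, the prediction*
$$F_{ij}=\frac{\langle c\rangle\,(1+c_i)(1+c_j)}{(1+\langle c\rangle)^2}$$
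*has error at most $1-4m^2/(1+m)^2+o_P(1)$, for all $P,Q$ and either order. For every $m\in(0,1)$, there is a common law with this value of $m$ for which every learner has error at least $1-4m^2/(1+m)^2-o_P(1)$.*

By Prop. 4(2), this minimax value is at least $(1-m^2)/2$.

## 5 Extension to ReLU and Deep Dense Generators

### 5.1 Rescalings of a ReLU Layer

**Model 3 (Linear read-out).** Let $X=A\phi(Z)$, where $\phi$ is any network ending in $n\ge2$ ReLU units. Assume that all columns of $A$ are nonzero, that $0<\mathbb E\phi_i^2<\infty$, and that $\mathbb E|X|^2=n$, with $|\cdot|$ the Euclidean norm.

The learner knows the network up to the rescalings $(A\omega,\omega^{-1}\phi)$, with $\omega$ positive diagonal. These are the solutions. An intervention multiplies the hidden activations by a Haar matrix $g\in O(n)$. A prediction is a square-integrable function $\hat X(g,Z)$. Its error is the pixel error $n^{-1}\mathbb E|X^g-\hat X|^2$, where $X^g$ is the true intervened output.

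The generic ratio is $n/\mathbb E|X^g|^2$. Call a rescaling *balanced* if the root mean square of each activation equals the norm of its outgoing column, and let $\kappa$ be its ratio.

**Corollary 1.** *If Model 3 has a generic rescaling, all three parts of Prop. 3 hold for it.*

### 5.2 Dense Linear Layers of Any Depth

**Model 4 (Deep linear generator).** Let $n,L\ge2$ and $X=CZ$, where $\mathbb EZZ^\top=I$. The learner knows the invertible $n\times n$ matrix $C$. Its singular values $\sigma$ satisfy $\langle\sigma^2\rangle=1$. A solution is a factorization $C=A_L\cdots A_1$ into real $n\times n$ matrices.

Intervening on all hidden layers with independent Haar matrices $g_l\in O(n)$ gives the random generator
$$M_\theta=A_Lg_{L-1}A_{L-1}\cdots g_1A_1 .$$
The law of $M_\theta$ represents the extrapolated class of BSJS. It does not depend on the orthonormal bases chosen for the hidden layers.

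A prediction is now a law on matrices with finite second moment. Its error $\Delta$ is the squared Wasserstein distance to the law of $M_\theta$, for the norm $|M|^2=n^{-1}\operatorname{tr}M^\top M$. The generic ratio is $\rho(\theta)=1/\mathbb E|M_\theta|^2$.

Write $C=U\Sigma V^\top$ for a singular value decomposition, and put $D=\Sigma^{1/L}$. The balanced solution $\theta^\circ$ has $A_L=UD$, $A_1=DV^\top$, and all other layers equal to $D$. Its ratio is $\kappa_L=\langle\sigma^{2/L}\rangle^{-L}\ge1$.

**Proposition 7.** *In Model 4, every solution satisfies*
$$\Delta(\theta,\theta^\circ)\le\frac1{\rho(\theta)}-\frac1{\kappa_L}.$$
*Hence $\Delta_{\max}(\theta^\circ)\le1-1/\kappa_L$. Every prediction $\nu$, possibly randomized, and every generic solution $\tilde\theta$ satisfy*
$$\Delta_{\max}(\nu)\ge1-\frac1{\kappa_L}-\frac8{\sqrt n},\qquad 
\Delta_{\max}(\tilde\theta)\ge2-\frac2{\sqrt{\kappa_L}}-\frac4{\sqrt n}.$$

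Up to $O(n^{-1/2})$, enforcing genericity therefore adds at least $(1-\kappa_L^{-1/2})^2$ to the minimax error. The value $1-1/\kappa_L$ is nondecreasing in the depth, with limit $1-|\det C|^{2/n}$.

**Conclusion.** In the diagonal model, the balanced solution already attains the best asymptotic guarantee that genericity of the truth can provide. Full independence improves this guarantee by at most a factor of two, and enforcing genericity worsens it.

Our results concern the balanced solution and make no claim about SGD dynamics. They do not contradict the VAE experiments of BSJS, or their simulations initialized near the truth. They indicate that a proof of benefit from genericity needs information beyond IM, such as constraints on the kernels or knowledge that distinguishes the layers.

## Ethical Impact

This work is theoretical. It cautions against treating a generic ratio near one as a certificate that a model predicts unseen interventions reliably.

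# Technical Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

Under any coupling of $X\sim\mathcal D_\theta^g$ and $Y\sim\nu_g$, the reverse triangle inequality in $L^2$ gives
$$\mathbb E(X_i-Y_i)^2\ge(a_ib_{gi}-F_{i,gi})^2 .$$
Equality holds if $Y_i=F_{i,gi}Z_i$ with the same $Z$. Now average over $i$ and $g$, noting that $(i,gi)$ runs once through all pairs of indices. ∎

### A.2 Proof of Proposition 2

We have $\|T_\theta\|^2=1/\rho(\theta)$. By Cauchy–Schwarz,
$$\langle T_\theta,T_{\tilde\theta}\rangle=\langle a\tilde a\rangle\langle b\tilde b\rangle\ge\left\langle\sqrt{a\tilde ab\tilde b}\right\rangle^2=\langle c\rangle^2=\frac1\kappa ,$$
with equality for $\tilde\theta=(b,a)$. Expanding $\|T_\theta-T_{\tilde\theta}\|^2$ gives the claim. ∎

### A.3 Proof of Proposition 3

A solution with ratio above one can be made generic by rescaling any single coordinate, and the learner cannot know which. We state this for random matrices, so that it also applies to Model 4.

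**Lemma 1.** *Fix $w>0$ and use the inner product $\langle M,F\rangle=w\,\mathbb E\sum_{ij}M_{ij}F_{ij}$ on square-integrable random matrices. Suppose that $\|M\|=t\le1$ and that every row of $M$ has an off-diagonal entry that is not almost surely zero.*

*There are positive diagonal matrices $\omega_1,\dots,\omega_n$, depending only on the law of $M$, such that $M_k=\omega_kM\omega_k^{-1}$ has norm one and, for every $F$,*
$$\|M_k-F\|^2\ge1-t^2+\|M-F\|^2-e_k .\tag{1}$$
*Here $e_k=2\|F_{k\cdot}\|+2\|M_{\cdot k}\|\,\|F\|$, where $F_{k\cdot}$ keeps only row $k$ and $M_{\cdot k}$ keeps only column $k$. Moreover,*
$$\frac1n\sum_ke_k\le\frac{4\|F\|}{\sqrt n}.\tag{2}$$

*Proof.* Let $\omega_k$ be the identity with its $k$-th entry replaced by $s\ge1$. The norm of $M_k$ is continuous in $s$, equals $t$ at $s=1$, and tends to infinity with $s$. Choose $s$ so that it equals one.

The difference $M_k-M$ vanishes outside the off-diagonal parts of row $k$ and column $k$. On the row it equals $(1-1/s)M_k$. On the column it equals $-(1-1/s)M$. Cauchy–Schwarz therefore gives $2|\langle M_k-M,F\rangle|\le e_k$. Substituting in
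$$\|M_k-F\|^2=1-t^2+\|M-F\|^2-2\langle M_k-M,F\rangle$$
proves (1). Since $\sum_k\|F_{k\cdot}\|^2=\|F\|^2$ and $\sum_k\|M_{\cdot k}\|^2\le1$, Cauchy–Schwarz also gives (2). ∎

We will use the following consequence of completing the square. If $\|F\|\le1+\delta$, then
$$\delta^2-\frac{4\|F\|}{\sqrt n}\ge-\frac4{\sqrt n}-\frac4n\ge-\frac8{\sqrt n}.\tag{3}$$

All upper bounds in Prop. 3 follow from Prop. 2. For the lower bounds, take $w=n^{-2}$. If $M=ab^\top$ comes from a solution, then $M_k=(\omega_ka)(\omega_k^{-1}b)^\top$ comes from a generic solution with the same product.

*Part 1.* Take $M=T_{\theta^\circ}$, so that $t^2=1/\kappa$. Put $\delta=\|M-F\|$, which gives $\|F\|\le1+\delta$. By (1)–(3),
$$\frac1n\sum_k\|M_k-F\|^2\ge1-\frac1\kappa-\frac8{\sqrt n}.$$
The $M_k$ do not depend on $F$. We may thus take the expectation over a random $F$ and then choose the worst $k$.

*Part 2.* Take $F=T_{\tilde\theta}$ and $M=F^\top$. Then $t^2=\|F\|^2=1/\tilde\rho\le1$, and $\|M-F\|^2=2/\tilde\rho-2/\kappa$ by Prop. 2. Apply (1) and (2).

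*Part 3.* Exchanging the layers preserves genericity and gives equality in Prop. 2.

*Relabeling.* A bijection of the stretches permutes the entries within each row of $F$, so it leaves every $e_k$ unchanged. Repeat part 1 with $\delta$ equal to the least distance from $M$ to a relabeling of $F$.

*Further contrasts.* If $\varphi$ is stretch-invariant, then $\varphi(b\,(g\cdot a))=\varphi(a\,(g^{-1}\cdot b))$. Averaging over $g$ shows that $(b,a)$ is generic for $\varphi$ whenever $(a,b)$ is. The proof of part 3 is therefore unchanged. ∎

### A.4 Proof of Proposition 4

**Lemma 2.** *In Model 2, every learner satisfies $\langle ab^\top-uv^\top,F\rangle=o_P(1)\,\|F\|$.*

*Proof.* By normalizing $F$, assume $\|F\|\le1$. Put $a'=\min(a,K)$ and $b'=\min(b,K)$, and let $u',v'$ be their conditional means given $c$. By the law of large numbers and conditional Jensen, each of
$$\|a-a'\|,\quad\|b-b'\|,\quad\|u-u'\|,\quad\|v-v'\|$$
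converges to a constant that tends to zero as $K\to\infty$. The norms of $a,b,u,v$ converge to constants at most one. It therefore suffices to treat $Y=a'b'^\top-u'v'^\top$ for fixed $K$.

Condition on $c$ and on the learner's randomness. The pairs $(a_i,b_i)$ remain independent. The entries of $Y$ are bounded by $K^2$ in absolute value, and the off-diagonal entries are centered. Entries with disjoint index sets are independent.

Each ordered pair shares an index with at most $4n$ ordered pairs. Using $2|F_{ij}F_{kl}|\le F_{ij}^2+F_{kl}^2$, we obtain, conditionally,
$$\mathbb E\Big(n^{-2}\sum_{i\ne j}Y_{ij}F_{ij}\Big)^2\le\frac{4nK^4}{n^4}\sum_{ij}F_{ij}^2\le\frac{4K^4}n .$$
The diagonal contributes at most $K^2/\sqrt n$ to $|\langle Y,F\rangle|$, by Cauchy–Schwarz. ∎

**Lemma 3.** *Let $\beta_0=2m/(1+m)$ and $\ell=\sqrt m\,(1+c_1)/(1+m)$. Then*
$$\mathbb E\ell^2=\beta_0,\qquad \mathbb E[a_1\ell]=\mathbb E[b_1\ell]\ge\beta_0,\qquad \frac{p+q}2\ge\beta_0 .$$

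*Proof.* The first identity follows from $\mathbb Ec_1=m$ and $\mathbb Ec_1^2=1$. By independence and the AM–GM inequality,
$$\mathbb E[a_1(1+c_1)]=\mathbb Ea_1+\mathbb Eb_1\ge2\sqrt m ,$$
and the same holds for $b_1$. Finally, apply (8) of App. B in $L^2$, with $x=u_1$, $y=v_1$ and $x'=y'=\ell$. It gives
$$2\beta_0^2\le2\,\mathbb E[u_1\ell]\,\mathbb E[v_1\ell]\le(p+q)\beta_0 .\qquad∎$$

*Part 1.* Let $H=(uv^\top+vu^\top)/2$. By the law of large numbers, $\|H\|^2\to(p^2+q^2)/2$. Applying Lemma 2 to $F$ and $F^\top$ gives
$$\begin{aligned}
\bar\Delta&=1-2\langle H,F\rangle+\|F\|^2+o_P(1)(1+\|F\|)\\
&=R^*+\|F-H\|^2+o_P(1)(1+\|F\|).
\end{aligned}\tag{4}$$
Since $\|F\|\le\|H\|+\|F-H\|$, completing the square shows that $\bar\Delta\ge R^*-o_P(1)$. The learner $F=H$ attains $R^*$.

*Part 2.* Let $T=ab^\top$. Write $T_+$ and $T_-$ for its symmetric and antisymmetric parts, and likewise for $F$. By orthogonality,
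$$\bar\Delta=\|T_+-F_+\|^2+\|T_-\|^2+\|F_-\|^2 .\tag{5}$$
Moreover,
$$\|T_-\|^2=\tfrac12\big(\|a\|^2\|b\|^2-\langle c\rangle^2\big)\to\tfrac12(1-m^2).\tag{6}$$
Taking $F=H$ proves $2R^*\ge1-m^2$.

For the balanced solution, $\|F\|^2\to m^2$ and
$$\langle T,F\rangle=\langle a\sqrt c\rangle\langle b\sqrt c\rangle\to\mathbb E[c_1^{3/2}]\,\mathbb E[c_1^{1/2}]\ge m^2 .$$
The limit uses independence, and the inequality is Cauchy–Schwarz. If $c_1>0$ almost surely, equality would force $c_1$ to be constant, contradicting $m<1$.

*Part 3.* Let $F=\tilde a\tilde b^\top$ enforce genericity. Then $\|F\|\to1$ and $\langle\tilde a\tilde b\rangle\to m$. The limit (6) thus holds for $F_-$ as well, and (5) gives $\bar\Delta\ge1-m^2-o_P(1)$.

For the other bound, (8) gives
$$2\langle H,F\rangle\le\|u\|\|v\|\|F\|+\langle uv\rangle\langle c\rangle\to p+qm .$$
By (4),
$$\bar\Delta\ge G-o_P(1),\qquad G=2-p-qm .\tag{7}$$

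It remains to show that $G\ge\frac53R^*$. Put $\mu=(p+q)/2$ and $\eta=(p-q)/2$. Then $R^*=1-\mu^2-\eta^2$, and
$$G-\tfrac53R^*=\tfrac13+\left[\tfrac53\mu^2-(1+m)\mu\right]+\left[\tfrac53\eta^2-(1-m)\eta\right].$$
The brackets are at least $-\frac3{20}(1+m)^2$ and $-\frac3{20}(1-m)^2$, respectively. If $m\le1/3$, the total is therefore at least
$$\tfrac13-\tfrac3{10}(1+m^2)\ge0 .$$

If $m\ge1/3$, then $3(1+m)^2\le16m$. Hence $\beta_0$ exceeds the minimizer $\frac3{10}(1+m)$ of the first bracket. Since $\mu\ge\beta_0$ by Lemma 3, that bracket is at least its value at $\beta_0$. This gives
$$G-\tfrac53R^*\ge(1-m)\left[2-\frac53\cdot\frac{1+3m}{(1+m)^2}-\frac3{20}(1-m)\right].$$
We have $(1+3m)/(1+m)^2\le9/8$, which is equivalent to $(1-3m)^2\ge0$. The last bracket is thus at least $2-\frac{15}8-\frac1{10}>0$. ∎

### A.5 Proof of Proposition 5

By symmetry, $u_i=v_i=\mathbb E[(a_i+b_i)/2\mid c_i]$. Hence $p=q=\beta$ and $H=uu^\top$. By Lemma 2, expansion (4) then holds for each order separately. The lower bound $R^{\rm gen}$ is (7).

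The AM–GM inequality gives $u_i\ge\sqrt{c_i}$. Lemma 3 and conditional Jensen give
$$\frac{2m}{1+m}\le\beta\le\mathbb E\Big(\frac{a_1+b_1}2\Big)^2=\frac{1+m}2 .$$

*A matching learner.* Let $\lambda=\sqrt{(1+m)/(2\beta)}\ge1$. With independent uniform signs $\varepsilon_i$, set
$$\tilde a_i=\lambda u_i+\varepsilon_i\sqrt{\lambda^2u_i^2-c_i},\qquad 
\tilde b_i=\lambda u_i-\varepsilon_i\sqrt{\lambda^2u_i^2-c_i}.$$
These numbers are nonnegative and have product $c_i$. Both have second moment $2\lambda^2\beta-m=1$, so this learner enforces genericity. Each of $\langle a\tilde a\rangle$, $\langle b\tilde b\rangle$, $\langle b\tilde a\rangle$ and $\langle a\tilde b\rangle$ tends to $\lambda\beta$. In either order, the error therefore tends to $2-2\lambda^2\beta^2=R^{\rm gen}$.

*The ratio.* The upper bound on $\beta$ gives $R^{\rm gen}\le2-2\beta^2=2R^*$. The lower bound on $\beta$ is equivalent to $1+m\le2/(2-\beta)$. Consequently,
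$$\frac{R^{\rm gen}}{R^*}\ge\frac{4(1-\beta)}{(2-\beta)(1-\beta^2)}=\frac4{(2-\beta)(1+\beta)}\ge\frac{16}9 .$$

*Equality.* If $P$ has two positive values, then $c_1$ determines $a_1+b_1$. So $\beta=(1+m)/2$, and the ratio is two.

Now let $a_1$ equal $m^{-1/2}$ with probability $m$, and zero otherwise. Then $u_1=m^{-1/2}$ when $c_1=1/m$, and $u_1=\sqrt m/(1+m)$ when $c_1=0$. Thus $u_1=\ell$ and $\beta=\beta_0$. At $m=1/3$, this gives $R^*=3/4$ and $R^{\rm gen}=4/3$. ∎

### A.6 Proof of Proposition 6

By the law of large numbers and Lemma 3, the error in either order tends to
$$1+(\mathbb E\ell^2)^2-2\,\mathbb E[a_1\ell]\,\mathbb E[b_1\ell]\le1-\beta_0^2 .$$
For the rescaled Bernoulli law of App. A.5, $R^*=1-\beta_0^2$. Expansion (4), which holds there for each order, gives the lower bound. ∎

### A.7 Proof of Corollary 1

For a given rescaling, let $a_i$ be the norm of the $i$-th outgoing column and $b_i$ the root mean square of the $i$-th activation. The product $c=ab$ is the same for all rescalings, and every positive factorization of $c$ occurs. The normalized columns $\bar A_i$ and normalized activations $\bar\phi_j$ are also the same for all rescalings.

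We have
$$X^g=\sum_{ij}a_ib_j\psi_{ij},\qquad\psi_{ij}=g_{ij}\,\bar\phi_j(Z)\,\bar A_i .$$
Since $\mathbb E[g_{ij}g_{kl}]=\delta_{ik}\delta_{jl}/n$, the $\psi_{ij}$ are orthogonal in $L^2$, with squared norm $1/n$. Projecting a prediction onto their span cannot increase its error. The prediction $\sum F_{ij}\psi_{ij}$ has error $\|ab^\top-F\|^2$.

Also, $\rho=1/\|ab^\top\|^2$ and $\kappa=1/\langle c\rangle^2$. The existence of a generic rescaling gives $\kappa\ge1$. These are the only facts used to prove Prop. 2 and the three parts of Prop. 3. ∎

### A.8 Proof of Proposition 7

The map $M\mapsto U^\top MV$ is an isometry, so assume $C=\Sigma$. Write $\tau=n^{-1}\operatorname{tr}$ and $D=\operatorname{diag}(\gamma)$. All singular values are listed in decreasing order.

*A coupling.* The law of $M_\theta$ is unchanged when fixed orthogonal matrices are absorbed into the adjacent $g_l$. By the polar and singular value decompositions, we may thus replace the layers $A_l$ by matrices $B_l$ as follows:

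- $B_L=A_LR$, with $R$ orthogonal and $DB_L$ positive definite;
- $B_1=R'A_1$, with $R'$ orthogonal and $B_1D$ positive definite;
- $B_l=\operatorname{diag}\sigma(A_l)$ for $1<l<L$.

Couple $M=B_Lg_{L-1}\cdots g_1B_1$ and $M^\circ=Dg_{L-1}\cdots g_1D$ by using the same $g_l$. Repeated use of $\mathbb E[g^\top Ng]=\tau(N)I$ gives
$$\mathbb E\,\tau(M^\top M^\circ)=\prod_l\tau(B_l^\top D)=\prod_l\langle x_l\rangle,\qquad 
\mathbb E|M^\circ|^2=\langle\gamma^2\rangle^L=\frac1{\kappa_L}.$$
Here $x_L=\sigma(DA_L)$, $x_1=\sigma(A_1D)$, and $x_l=\gamma\,\sigma(A_l)$ for $1<l<L$.

*The upper bound.* Apply Horn's inequality (App. B) to
$$D^{L+2}=(DA_L)A_{L-1}\cdots A_2(A_1D),$$
and multiply by $\prod_{i\le k}\gamma_i^{L-2}$. For every $k$, this yields
$$\prod_{i\le k}\gamma_i^{2L}\le\prod_{i\le k}\prod_lx_{l,i}.$$
Take $L$-th roots, pass from partial products to sums (App. B), and use Hölder's inequality:
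$$\langle\gamma^2\rangle\le\Big\langle\prod_lx_l^{1/L}\Big\rangle\le\prod_l\langle x_l\rangle^{1/L}.$$
Thus $\mathbb E\,\tau(M^\top M^\circ)\ge1/\kappa_L$, and $\mathbb E|M-M^\circ|^2\le1/\rho(\theta)-1/\kappa_L$.

*The lower bounds.* Apply Lemma 1 to $M^\circ$, with $w=1/n$ and $t=\kappa_L^{-1/2}$. Its hypothesis holds because
$$\mathbb E(M^\circ_{ij})^2=\gamma_i^2\gamma_j^2\langle\gamma^2\rangle^{L-2}/n>0 .$$
The matrix $\omega_kM^\circ\omega_k^{-1}$ is the random generator of the factorization $\theta_k$ with $A_L=\omega_kD$, $A_1=D\omega_k^{-1}$, and all other layers equal to $D$. Diagonal matrices commute, so $\theta_k$ is a solution. It is generic because its random generator has norm one.

Let $F$ have law $\nu$, and put $\delta^2=\Delta(\theta^\circ,\nu)$. Every coupling of $F$ with $\omega_kM^\circ\omega_k^{-1}$ induces a coupling with $M^\circ$. The term $e_k$ depends only on the marginal laws. Taking infima over couplings in (1), and then using (2), gives
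$$\frac1n\sum_k\Delta(\theta_k,\nu)\ge1-t^2+\delta^2-\frac{4\|F\|}{\sqrt n}.$$
The reverse triangle inequality gives $\delta\ge\big|\|F\|-t\big|$. Hence (3) proves the bound for arbitrary predictions. Randomized predictions are handled as in App. A.3.

For a generic solution, $\|F\|=1$ and $\delta\ge1-t$. The right-hand side is then at least $2-2t-4/\sqrt n$. ∎

## B Background on Matrix Inequalities

**Fan's trace inequality** (Fan 1949). Real symmetric matrices satisfy $\operatorname{tr}(XX')\le\sum_i\lambda_i(X)\lambda_i(X')$, with eigenvalues in decreasing order.

In dimension at least two, the matrix $X=(xy^\top+yx^\top)/2$ has largest and smallest eigenvalues $(x\cdot y\pm|x||y|)/2$. All its other eigenvalues vanish. Applying Fan's inequality to two such matrices gives
$$(x\cdot x')(y\cdot y')+(x\cdot y')(y\cdot x')\le|x||y||x'||y'|+(x\cdot y)(x'\cdot y').\tag{8}$$
Any four vectors embed isometrically in $\mathbb R^4$, so (8) holds in every real inner product space. The case $x'=y'$ is the inequality of Buzano (1974).

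**Horn's inequality** (Horn and Johnson 1991, Sec. 3.3). For $n\times n$ matrices and every $k\le n$,
$$\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y).$$

**From products to sums** (same reference). If positive nonincreasing sequences $x,y$ of length $n$ satisfy $\prod_{i\le k}x_i\le\prod_{i\le k}y_i$ for every $k\le n$, then $\sum_ix_i\le\sum_iy_i$.
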